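\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem*{assumptions}{Assumptions}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathcal{E}}

\title{Persistent Monitoring Remains NP-Hard\\ When the Visiting Sequence Is Given}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum-period persistent monitoring problem of Hall, Beaver, Cassandras and Andersson for identical targets with disjoint sensing disks and a given visiting sequence. If the agent may sense the targets only in the given order, the problem is strongly NP-hard with at most two visits per target, while one visit per target admits a pseudo-polynomial approximation scheme. If instead sensing along the switching segments is allowed and counted, then optimizing the entrance and departure angles is strongly NP-hard already with one visit per target. In that setting a sublevel set of the cycle time can have exponentially many components, so the conjectured convexity fails in every coordinate system. Both lower bounds use instances in which the path between two consecutive targets passes close to the disk of a third.
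\end{abstract}

\section{Introduction}

In Persistent Monitoring (PM) a mobile sensor returns again and again to targets whose uncertainty grows while they are unattended. Choosing the order of the visits contains the Traveling Salesperson Problem, and this is the usual source of hardness results in the area~\cite{pasqualetti,alamdari,yu}. It is therefore common to fix the order first and to treat the rest as a continuous optimization problem.

Hall, Beaver, Cassandras and Andersson~\cite{hall} develop this approach for a planar agent with finite sensing range. Given the visiting sequence, they seek the shortest steady-state cycle that drains each target at each visit. Their bilevel scheme solves a local optimal control problem in every sensing disk and adjusts the entrance and departure angles by gradient descent. Since all their random initializations reach the same cycle, they conjecture that the problem in the angles is convex. The sequel~\cite{hall2}, which uses a different uncertainty model, keeps the switching points fixed. It leaves their optimization open and names an obstacle: a modified path may run into the region of another target and so change the sequence.

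The neighboring problems suggest that a fixed order should make the task easy. For point targets visited once per cycle, the dwell times have a closed form~\cite{welikala}. Along a fixed path, a stabilizing speed profile is found by linear programming~\cite{smith}. Shortest tours through a given sequence of disjoint disks have fast approximation schemes~\cite{qi}. Touring a given sequence of polygons is polynomial when they are convex, and the known hardness results need nonconvex polygons~\cite{dror,ahadi}. We know of no earlier lower bound for the problem of~\cite{hall} with a given sequence.

In this paper we show that the problem is hard whether encounters with other targets are forbidden or counted. All our targets are identical, as in the experiments of~\cite{hall}, and their sensing disks are disjoint. The contributions are
\begin{enumerate}
\item Thm.~\ref{thm:two}: if sensing out of turn is forbidden, minimizing the period is strongly NP-hard for sequences that list each target at most twice;
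\item Thm.~\ref{thm:one}: under the same rule, sequences that list each target once admit a pseudo-polynomial approximation scheme, so the number two in (i) is optimal unless $\mathrm{P}=\mathrm{NP}$; and
\item Thm.~\ref{thm:angles} and Corollary~\ref{cor:components}: if sensing along the straight switching segments counts, the problem in the angles is strongly NP-hard for sequences that list each target once, and a sublevel set can have $2^{M/10}$ components, where $M$ is the number of targets.
\end{enumerate}
The lower bounds exclude fully polynomial approximation schemes unless $\mathrm{P}=\mathrm{NP}$. They do not exclude approximation to a fixed accuracy.

Three ingredients are borrowed. The balance between elapsed time and removed uncertainty is standard for cyclic service systems and appears for PM in~\cite{smith,welikala}. Intervals with small weights are a known source of strong NP-hardness, from unsplittable flow on a path~\cite{bonsma}. Encoding a graph by incidences of points and lines is familiar from line covering~\cite{kratsch}.

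Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:visit} analyzes a single visit. Secs.~\ref{sec:two} and~\ref{sec:one} prove (i) and (ii). Sec.~\ref{sec:angles} proves (iii), and Sec.~\ref{sec:conclusion} discusses what is not covered.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{hall} with identical targets at $x_1,\dots,x_M\in\mathbb{R}^2$, in units where the sensing range and the peak removal rate equal one. The agent's position satisfies $\|\dot s\|\le1$. The uncertainty $R_i\ge0$ of target $i$ obeys
\begin{equation}\label{eq:dynamics}
\dot R_i=\begin{cases}0,& R_i=0\text{ and }p_i(s)>\rho,\\ \rho-p_i(s),&\text{otherwise},\end{cases}
\qquad p_i(s)=\max\{0,1-\|s-x_i\|^2\}.
\end{equation}
The agent \emph{senses} target $i$ when it is in the open unit disk around $x_i$. The \emph{inner disk} is the concentric closed disk of radius $\delta=\sqrt{1-\rho}$. Outside it $R_i$ increases strictly, so $R_i$ can return to zero only inside it. We call $\int p_i(s)\,dt$ the \emph{exposure} of target $i$ over a time interval.

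A \emph{cycle} of period $T$ is a $T$-periodic trajectory together with $T$-periodic solutions of~\eqref{eq:dynamics}. Every target then has exposure at least $\rho T$ per period. A \emph{visiting sequence} $i_1,\dots,i_K$ contains every target, is extended periodically, and has distinct consecutive entries. We write $d_k=\|x_{i_k}-x_{i_{k-1}}\|$. A cycle can follow the sequence in three senses.

\begin{itemize}
\item It is a \emph{weak realization} if there are increasing times $t_k$ with $t_{k+K}=t_k+T$ and $R_{i_k}(t_k)=0$.
\item It is an \emph{exact realization} if, in addition, time can be divided periodically into consecutive \emph{slots} such that slot $k$ contains $t_k$ and no target other than $i_k$ is sensed in it. This is the meaning of the sequence when each entry into a sensing disk is a visit, as in~\cite{hall,hall2}.
\item It is an \emph{angle cycle} if it has the form produced by the bilevel scheme~\cite[Sec.~V]{hall}. Angles $\varphi_k,\psi_k$ fix an entrance point on the sensing circle and a departure point on the inner circle of target $i_k$. The agent moves at unit speed on a straight \emph{switching segment} from each departure point to the next entrance point. It then solves the \emph{local problem}: starting from the uncertainty found on arrival, reach the departure point with zero uncertainty in minimum time. The dynamics~\eqref{eq:dynamics} apply at all times, including on the switching segments.
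\end{itemize}
Angle cycles are weak realizations.

\begin{problem}
Given the targets, the rate $\rho$ and a visiting sequence, find the infimum of the periods in one of these three classes.
\end{problem}

\begin{assumptions}
The closed sensing disks are pairwise disjoint, $M\ge2$, $0<M\rho<1$, and the data are rational.
\end{assumptions}

We call a family of instances \emph{polynomially bounded} if $M\rho\le1/2$ and all numerators and denominators in the data are at most $M^{O(1)}$. The constants in $O(\cdot)$ are absolute throughout.

A \emph{radial visit} goes straight from the entrance point to the target, waits there, and goes straight to the departure point. If the uncertainty first vanishes on reaching the departure point, such a visit solves the local problem~\cite[Prop.~1]{hall}. So does any straight crossing at unit speed that drains the target.

\section{Accounting for a Single Visit}\label{sec:visit}

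Let $\bar p(v)=2v-v^2$ be the sensing rate at depth $v\in[0,1]$ below the sensing circle.

\begin{lemma}\label{lem:exposure}
Suppose that the agent does not sense a target at times $a$ and $b=a+\tau$. Then the exposure over $[a,b]$ is at most $\max\{\tau,2\}-\frac23$. If $\tau\le2$, it is at most $\frac23\tau$.
\end{lemma}
\begin{proof}
The depth at time $t$ is at most $\min\{t-a,b-t,1\}$. Integrating $\bar p$ gives $\tau-\frac23$ for $\tau\ge2$, and $\tau^2/2-\tau^3/12\le\frac23\tau$ for $\tau\le2$.
\end{proof}

Consider an exact realization. Let $a_k$ and $b_k$ be the infimum and supremum of the sensing times in slot $k$, and put $\tau_k=b_k-a_k$. Let $k^-$ be the previous visit to the same target. We define the \emph{virtual departure time}, the \emph{service} and the \emph{slack} of visit $k$ by
\begin{equation}\label{eq:service}
\theta_k=b_k-\frac{R_{i_k}(b_k)}{\rho},\qquad
\sigma_k=\rho(\theta_k-\theta_{k^-}),\qquad
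\varepsilon_k=\max\{\tau_k,2\}-\tfrac23-\sigma_k .
\end{equation}
Between this visit and the next we have $R_{i_k}(t)=\rho(t-\theta_k)$. Hence $\sigma_k=R_{i_k}(a_k)+\rho\tau_k-R_{i_k}(b_k)$, which is nonnegative and at most the exposure of the visit. The services of one target add up to $\rho T$ per period. Moreover, $\theta_k$ lies between the last zero of $R_{i_k}$ in the slot and $b_k$.

A radial exit has $\theta_k=b_k-\kappa$, where
\[
\kappa=\frac1\rho\int_0^{1-\delta}(\rho-\bar p(v))\,dv\in(0,\rho).
\]
The next lemma shows that this remains true up to the slack.

\begin{lemma}\label{lem:visit}
We have $\varepsilon_k\ge\max\{0,\frac43-\sigma_k\}$ and $2-\tau_k\le\frac32\varepsilon_k$. If $\sigma_k\ge\frac43$, then $\tau_k\ge2$. If $\sigma_k\le3$ and $\rho\le\frac1{20}$, then
\[
\theta_k=b_k-\kappa+O(\varepsilon_k).
\]
\end{lemma}
\begin{proof}
All but the last claim follow from Lemma~\ref{lem:exposure}. For the last one we drop the index $k$. Since $0\le b-\theta\le\tau\le4+\varepsilon$, we may assume $\varepsilon<10^{-3}$, and then $1<\tau<4$.

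Put $a'=\min\{a,b-2\}$. On $[a,b]$ the sensing rate $p(t)$ is at most $\bar p(\min\{t-a',b-t,1\})$. The integral of this bound over $[a',b]$ is $\sigma+\varepsilon$, while the exposure is at least $\sigma$. Therefore
\begin{equation}\label{eq:deficit}
\int_0^1\bigl(\bar p(v)-p(b-v)\bigr)\,dv\le\varepsilon .
\end{equation}
The function $\omega(v)=\|s(b-v)-x\|-(1-v)$ is nondecreasing, with $\omega(0)=0$ and $\omega(\frac12)\le1$. For $v\in[\frac12,1]$ the integrand in~\eqref{eq:deficit} is at least
\[
\min\{\tfrac34,\,2(1-v)\omega(\tfrac12)\}\ge\tfrac32(1-v)\omega(\tfrac12).
\]
Thus $\omega(\frac12)\le6\varepsilon$, and
\[
\bar p\bigl((v-6\varepsilon)_+\bigr)\le p(b-v)\le\bar p(v)\qquad\text{for }0\le v\le\tfrac12 .
\]
If $t^0$ is the last zero of $R$ in the slot, then $R(b)=\int_{t^0}^b(\rho-p)\,dt$. If $t^0\le b-\frac12$, this is less than $4\rho-\frac15\le0$, which is impossible. So
\[
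R(b)\le\int_0^{1/2}\Bigl(\rho-\bar p\bigl((v-6\varepsilon)_+\bigr)\Bigr)_+dv\le\rho(\kappa+6\varepsilon).
\]
Conversely, integrating $\dot R\ge\rho-p$ over $[b-(1-\delta),b]$ gives $R(b)\ge\rho\kappa$.
\end{proof}

We also need a way to construct cycles.

\begin{lemma}\label{lem:construct}
Consider a periodic trajectory that in slot $k$ senses only $i_k$ and meets its inner disk in a single time interval. Let $\hat\theta_k$ be the end of this interval plus $\rho^{-1}$ times the remaining exposure of the slot. If $\rho(\hat\theta_k-\hat\theta_{k^-})$ is at most the exposure of slot $k$ for every $k$, then the trajectory yields an exact realization with $\theta_k=\hat\theta_k$.
\end{lemma}
\begin{proof}
Start with $R_{i_k}=0$ when the agent leaves the inner disk in slot $k^-$. The integral of $\rho-p_{i_k}$ until it leaves the inner disk in slot $k$ equals $\rho(\hat\theta_k-\hat\theta_{k^-})$ minus the exposure of slot $k$, so it is nonpositive. The uncertainty increases until the agent enters the inner disk and is nonincreasing inside it. Hence it vanishes when the agent leaves.
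\end{proof}

\section{Exact Realizations with Two Visits per Target}\label{sec:two}

The reduction exploits the coupling between two visits to one target. Leaving a target later shortens the wait at its next visit. We build a \emph{selector} with two routes, where the route that leaves the target later is longer by exactly this saving. The choice then has almost no effect on the period, but it shifts the schedule between the two visits. Other targets, called \emph{clocks}, charge for any deviation of the total shift from a prescribed value.

\subsection*{The selector}

Fix a weight $w\in\{1,3\}$ and put $\lambda=w/20$. Place targets $P$ and $Q$ at $(-30,0)$ and $(30,0)$, a \emph{blocker} at $(0,\zeta)$ with $\zeta=15\rho\lambda$, and the selector at $(20,y)$. The sequence will contain $P$, the selector and $Q$ consecutively. We call this visit to the selector a \emph{crossing}. The agent has to pass above the blocker ($z=1$) or below it ($z=-1$).

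To choose $y$, let $\alpha=\arcsin\frac1{30}$ and suppose for a moment that $\zeta=0$. The tangent from the blocker's circle to $Q$ on side $z$ leaves the selector's disk at distance
\[
v_z(y)=10\cos\alpha+\frac{zy}{30}-\sqrt{1-\Bigl(y\cos\alpha-\frac z3\Bigr)^2}
\]
from $Q$. For $0\le y\le\frac12$ both tangents cut chords of length greater than $1.1$ from this disk. The difference $v_{-1}(y)-v_1(y)$ is $0$ at $y=0$ and exceeds $0.39$ at $y=\frac12$. We fix an algebraic constant $y_w\in(0,\frac12)$ at which it equals $2\lambda$, and take for $y$ a multiple of $\rho$ within $\rho$ of $y_w$.

\begin{lemma}\label{lem:selector}
There are constants $X^\circ$ and $U^\circ=U^\circ(w)$ with the following property for small $\rho$. Let $k$ be a crossing in an exact realization, and put $X=a_{k+1}-b_{k-1}$ and $U=\theta_k-b_{k-1}$. Then there are $z\in\{\pm1\}$ and $\eta\ge0$ such that
\[
X=X^\circ+\rho\lambda z+\eta+O(\rho^2),\qquad
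U=U^\circ+\lambda z+O(\rho+\sqrt\eta+\eta).
\]
If the agent follows, at unit speed, the shortest path from $P$ to $Q$ on one side of the blocker, then $z$ is that side and $\eta=0$.
\end{lemma}
\begin{proof}
Extend the motion during $[b_{k-1},a_{k+1}]$ radially to the centers $P$ and $Q$. This gives a curve of duration $X+2$ that avoids the blocker's open disk. Put $\phi=\arctan(\zeta/30)$ and $\ell=\sqrt{899+\zeta^2}$. The polar angle about the blocker turns by at least $\pi+2\phi$ clockwise ($z=1$), or by at least $\pi-2\phi$ counterclockwise ($z=-1$).

Cut the curve at the first times when it has turned by $\arctan\ell$ and by $\pi+2z\phi-\arctan\ell$. At these times it lies on the rays through the two points of tangency on side $z$. The three pieces last at least $\ell$, $\pi+2z\phi-2\arctan\ell$ and $\ell$. The sum $L_z$ of these bounds is attained by the shortest path on side $z$. We have $L_z=L_0+z\zeta/15+O(\zeta^2)$ with $L_0$ constant. Setting $\eta=X+2-L_z$ and $X^\circ=L_0-2$ proves the first formula.

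Since $0\le U\le X$, the second formula is trivial unless $\eta$ is below a small constant. Let $u$ be the direction of the final tangent, and let $\bar s(v)$ be the point of the curve at time $v\le\ell$ before its end. The third piece advances by exactly $\ell$ in direction $u$ and lasts at most $\ell+\eta$. Hence $u^\top(Q-\bar s(v))\ge v-\eta$. Together with $\|Q-\bar s(v)\|\le v$ this gives
\[
\|\bar s(v)-(Q-vu)\|^2\le2v\eta .
\]
Write $v_z=v_z(y_w)$. The tangent crosses the selector's circle transversally. So, for some $\omega=O(\rho+\sqrt\eta)$, the agent does not sense the selector for $v<v_z-\omega$, and is in its inner disk for $v_z+\omega\le v\le v_z+1$. On the middle half of the latter stretch the sensing rate is bounded below by a positive constant.

The uncertainty vanishes somewhere in the visit. If this happens before the stretch, the uncertainty is $O(\rho)$ when the stretch begins, and so it vanishes again on the stretch. In either case its last zero has $v\le v_z+\omega$. As $\theta_k$ lies between this zero and $b_k$, we get $U=X+1-v_z+O(\omega)$. The claim follows with $U^\circ=X^\circ+1-\frac12(v_1+v_{-1})$.
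\end{proof}

The lemma stays valid if $X^\circ$ and $U^\circ$ are rounded to multiples of $\rho^2$, and we do so.

\subsection*{The instance}

\begin{lemma}\label{lem:intervals}
Given nonempty intervals $J_1,\dots,J_m\subseteq\{1,\dots,n\}$, weights $w_q\in\{1,3\}$ and integers $c_j$ with $|c_j|\le3m$, it is NP-hard to decide whether some $z\in\{\pm1\}^m$ satisfies
\begin{equation}\label{eq:intervals}
\mu_j(z):=\sum_{q:\,j\in J_q}w_qz_q-c_j=0\qquad(j=1,\dots,n).
\end{equation}
\end{lemma}
\begin{proof}
Exact Cover by 3-Sets is NP-hard~\cite{garey}. Write it in binary variables, with one equation $\sum_{S\ni i}f_{S,i}=1$ for each element $i$, followed by one equation $3f_S-\sum_{i\in S}f_{S,i}=0$ for each set $S$. Replace the equations by their partial sums. Each variable now occurs in consecutive equations, with constant coefficient $1$ or $3$. Substitute $f=(1+z)/2$. An equation with $|c_j|>3m$ would be trivially unsolvable.
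\end{proof}

Given~\eqref{eq:intervals}, we build one selector station for each variable and $N$ clock stations for each equation. Here $N=O(m^2)$ is fixed below. The number $M$ of targets will not depend on $\rho$, and we take $1/\rho$ to be a sufficiently large constant integer multiple of $M^3$. Auxiliary targets, called \emph{pins}, are visited once. A \emph{pass} consists of three consecutive visits: a pin, a middle target, and another pin.

\textbf{Stations.} The stations have their origins at $(100,0),(200,0),\dots$, and coordinates are relative to these.
\begin{itemize}
\item A clock station has the clock at $(0,0)$ and pins at $\pm(10,0)$ and $\pm(6,8)$. These give two straight passes through the clock.
\item The station of variable $q$ has the selector of weight $w_q$, its blocker, and the pins $P,Q$, which give the crossing pass. The selector and the blocker each have two more pins, at offsets $\pm(6,8)$. These give one straight pass through each.
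\end{itemize}
The abscissas of all these targets differ by at least $4$.

\textbf{Sequence.} The \emph{first half} treats $j=1,\dots,n$ in turn. It lists the straight passes of the selectors whose interval starts at $j$, then the first passes of the clocks of equation $j$, and then the crossings of the selectors whose interval ends at $j$. It ends with the passes of the blockers. The \emph{second half} lists the second passes of the clocks, in the same order as their first passes.

Cyclically consecutive passes are joined by \emph{transfers}. If transfer $\iota\ge1$ leads from a pin with abscissa $x'$ to a pin with abscissa $x''$, it visits four new pins at
\[
(x',6\iota+9),\quad(\Xi_\iota,6\iota+9),\quad(\Xi_\iota,6\iota+12),\quad(x'',6\iota+12),
\]
in absolute coordinates, with $\Xi_\iota\ge100(M+1)$. All disks are disjoint, and the straight passes and the transfers meet no disk out of turn. Every target is listed at most twice. We call every visit other than a crossing an \emph{anchor}, and we call $k$ an \emph{ordinary step} if $k-1$ and $k$ are both anchors.

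\textbf{Timetable.} We choose the $\Xi_\iota$ to fit nominal times $\theta_k^\circ$ with period $T^\circ=8/(3\rho)$. The middle visit of the $l$th pass of the first half gets the time $10^3Ml$. The second visit to a clock of equation $j$ gets the time of its first visit plus $T^\circ/2-\rho c_j/20$. This determines $\sigma_k^\circ=\rho(\theta_k^\circ-\theta_{k^-}^\circ)$ for all middle visits, and $\sigma_k^\circ=\frac83$ for all pins. We require
\begin{align}
\theta_k^\circ-\theta_{k-1}^\circ&=d_k-\tfrac43+\sigma_k^\circ&&\text{for ordinary steps }k,\label{eq:nominal1}\\
\theta_k^\circ-\theta_{k-1}^\circ=U^\circ,\quad
\theta_{k+1}^\circ-\theta_{k-1}^\circ&=X^\circ+\tfrac23+\sigma_{k+1}^\circ&&\text{for crossings }k.\label{eq:nominal2}
\end{align}
Within a pass, these relations define the nominal times of its pins. Summed along a transfer, they give one linear equation for $\Xi_\iota$. Its solution satisfies $\Xi_\iota\ge100(M+1)$, because at least $10^3M-O(1)$ time units are available and that value of $\Xi_\iota$ would need fewer than $500M$. The two transfers between the halves have length $T^\circ/2-O(M^2)$. The instances are polynomially bounded and computable in polynomial time.

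\subsection*{Timing analysis}

Consider any exact realization with $T\le3/\rho$, so that all services are at most $3$. If an anchor $k$ is not a visit to a clock, both long transfers lie between $k^-$ and $k$. Hence $\sigma_k\ge2$ and $\tau_k\ge2$. Lemma~\ref{lem:selector} assigns to each variable $q$ a sign $z_q$, and to each crossing $k$ a number $\eta_k\ge0$. For ordinary steps define $e_k$ by
\begin{equation}\label{eq:step}
b_k-b_{k-1}=d_k-\tfrac43+\sigma_k+e_k .
\end{equation}
With sums taken over one period, the \emph{total slack} is
\[
\E=\sum_{k\text{ ordinary}}e_k+\sum_{k\text{ crossing}}(\eta_k+\varepsilon_{k+1}).
\]

\begin{lemma}\label{lem:slack}
We have $\sum_{k\text{ anchor}}\varepsilon_k+\sum_{k\text{ crossing}}\eta_k\le\E$ and $\sum_k|e_k|\le2\E$.
\end{lemma}
\begin{proof}
From $a_k-b_{k-1}\ge d_k-2$ we get $e_k\ge\tau_k-\frac23-\sigma_k$. Thus $e_k\ge\varepsilon_k$ unless $k$ visits a clock, and then $e_k\ge-\varepsilon_k/2$ by Lemma~\ref{lem:visit}. A clock lies midway between two pins that are $20$ apart, so for its visit $a_{k+1}-b_{k-1}\ge16+\max\{\tau_k,2\}$. This inequality is equivalent to $e_k+e_{k+1}\ge\varepsilon_k+\varepsilon_{k+1}$. Summing gives both claims.
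\end{proof}

\begin{lemma}\label{lem:timing}
There is an absolute constant $C\ge1$ such that
\begin{equation}\label{eq:period}
\tfrac12\E-Cm^2\rho^2\le T-T^\circ\le4\E+Cm^2\rho^2 .
\end{equation}
Moreover, the two services of each clock of equation $j$ are
\begin{equation}\label{eq:clock}
\frac43\pm\frac{\rho^2}{20}\mu_j(z)+O(\rho\E+M^2\rho^3),
\end{equation}
one with each sign.
\end{lemma}
\begin{proof}
Put $\Theta_k=\theta_k-\theta_k^\circ$, and for anchors put $\beta_k=b_k-\kappa-\theta_k^\circ$. Let visit $0$ be the first pin of the first pass, and shift time so that $\beta_0=0$. Let $\bar\beta$ be the maximum of $|\beta_k|$ over the anchors with $|k|\le K$. Since $\beta_{k-K}=\beta_k-\beta_K$, it is at most twice the maximum over $0\le k\le K$.

By Lemmas~\ref{lem:visit} and~\ref{lem:slack}, $\Theta_k=\beta_k+O(\E)$ for anchors. For the crossing $k$ of variable $q$, Lemma~\ref{lem:selector} and~\eqref{eq:nominal2} give
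\begin{equation}\label{eq:cross}
\Theta_k=\beta_{k-1}+\kappa+U-U^\circ=\lambda_qz_q+O(\Omega),\qquad
\Omega:=\bar\beta+\rho+\sqrt\E+\E,
\end{equation}
where $\lambda_q=w_q/20$.

Let $S_k$ be the sum, over all targets, of $\Theta$ at the target's latest visit up to and including $k$. Then
\[
\rho(S_k-S_{k-1})=\rho(\Theta_k-\Theta_{k^-})=\sigma_k-\sigma_k^\circ .
\]
For anchors define $F_k=\beta_k-\rho S_k$. At an ordinary step, subtracting~\eqref{eq:nominal1} from~\eqref{eq:step} gives
\begin{equation}\label{eq:F1}
F_k-F_{k-1}=e_k .
\end{equation}
At a crossing we have $b_{k+1}-b_{k-1}=X+\frac23+\sigma_{k+1}+\varepsilon_{k+1}$. Using~\eqref{eq:nominal2},
\begin{equation}\label{eq:F2}
F_{k+1}-F_{k-1}=X-X^\circ+\varepsilon_{k+1}-\rho(\Theta_k-\Theta_{k^-})
=\eta_k+\varepsilon_{k+1}+O(\rho\Omega).
\end{equation}
Here the term $\rho\lambda_qz_q$ in $X$ cancels against the same term in $\rho\Theta_k$. This is the purpose of the offset $\zeta$.

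Call a variable \emph{open} at $k$ if the latest visit to its selector is the straight pass. No variable is open at $0$. By~\eqref{eq:cross},
\[
S_k-S_0=-\sum_{q\text{ open at }k}\lambda_qz_q+O(M\Omega).
\]
Now sum~\eqref{eq:F1} and~\eqref{eq:F2}, and use $M\rho\sqrt\E\le\E+M^2\rho^2$. For anchors $0\le k\le K$ we obtain
\[
\beta_k=-\rho\sum_{q\text{ open at }k}\lambda_qz_q+O(\E+M^2\rho^2+M\rho\bar\beta).
\]
As $M^2\rho$ is small, this first yields $\bar\beta=O(m\rho+\E)$, and then
\begin{equation}\label{eq:shift}
\Theta_k=-\rho\sum_{q\text{ open at }k}\lambda_qz_q+O(\E+M^2\rho^2).
\end{equation}

Over a full period, $\beta$ and each of the $M$ terms of $S$ increase by $T-T^\circ$. Therefore
\[
(1-M\rho)(T-T^\circ)=F_K-F_0=\E+O(m\rho\Omega)=\E+O\bigl(m^2\rho^2+m\rho\sqrt\E+m\rho\E\bigr).
\]
The last error term is at most $\E/2+O(m^2\rho^2)$ in absolute value, which proves~\eqref{eq:period}.

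At the first visit to a clock of equation $j$, the open variables are those with $j\in J_q$. At its second visit none is open. By~\eqref{eq:shift} and the timetable, the second service is~\eqref{eq:clock} with the plus sign. The two services add up to $\rho T$, which is $\frac83+O(\rho\E+m^2\rho^3)$ by~\eqref{eq:period}. This gives the first service.
\end{proof}

\begin{theorem}\label{thm:two}
There is a constant $c$ for which it is NP-hard to approximate the least period of an exact realization within a factor $1+M^{-c}$. This holds for polynomially bounded instances with identical targets, each listed at most twice.
\end{theorem}
\begin{proof}
Take $N=\lceil10^3Cm^2\rceil$. We show that the least period is at least $T^\circ+N\rho^2/100$ if~\eqref{eq:intervals} is unsolvable, and at most $T^\circ+N\rho^2/200$ if it is solvable. Since $1/\rho=O(M^3)$, this suffices.

Suppose that~\eqref{eq:intervals} is unsolvable, and consider an exact realization. We may assume $T\le3/\rho$. Some equation has $|\mu_j(z)|\ge1$. By~\eqref{eq:clock} and Lemma~\ref{lem:visit}, each of its $N$ clocks has a visit with
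\[
\varepsilon_k\ge\rho^2/20-O(\rho\E+M^2\rho^3).
\]
Lemma~\ref{lem:slack} and $N\le M$ give $\E\ge N\rho^2/40$. Then~\eqref{eq:period} gives $T-T^\circ\ge N\rho^2/100$.

Now let $z$ solve~\eqref{eq:intervals}. Let the agent move at unit speed through the centers of all anchors, on straight lines at ordinary steps and on the shortest path on side $z_q$ at the crossing of variable $q$. At the center of anchor $k$ it waits for a time $h_k\ge0$ satisfying
\[
h_k=\bigl(\rho(\hat\theta_k-\hat\theta_{k^-})-\tfrac43\bigr)_+ .
\]
Each waiting time enters exactly one difference $\hat\theta_k-\hat\theta_{k^-}$ per target. So the right-hand side is a contraction in the $\ell^1$ norm with constant $M\rho$, and a solution exists.

By~\eqref{eq:nominal1} and~\eqref{eq:nominal2} the path has length at most $T^\circ+O(M)$. The total wait is at most $M\rho T$. Hence $T\le3/\rho$. Anchors have exposure $\frac43+h_k$. At a crossing, $\rho(\hat\theta_k-\hat\theta_{k^-})=O(M^2\rho)$, while the chord provides an exposure above $0.2$. By Lemma~\ref{lem:construct} we have an exact realization.

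In this cycle $\eta_k=0$ at all crossings. Also $e_k=(\frac43-\sigma_k)_+$ at ordinary steps and $\varepsilon_k=(\frac43-\sigma_k)_+$ at anchors, and these vanish except at clocks. Since $\mu_j(z)=0$ for all $j$, \eqref{eq:clock} gives $\E=O(M\rho\E+M^3\rho^3)$. Thus $\E\le\rho^2$, and~\eqref{eq:period} gives $T-T^\circ\le N\rho^2/200$.
\end{proof}

The short cycle in this proof consists of radial visits and straight crossings. All its local problems are therefore solved in closed form, and the hardness lies in coordinating them.

\section{Exact Realizations with One Visit per Target}\label{sec:one}

The selector uses another target's disk as an obstacle. We now show that such obstacles alone do not cause strong NP-hardness. The second visit is needed.

\begin{theorem}\label{thm:one}
Suppose that the targets are identical, each is listed once, and all coordinates are at most $\Lambda$ in absolute value. For $\nu\in(0,1)$, an exact realization whose period is within a factor $1+\nu$ of the infimum $T^*$ can be computed in time polynomial in the input length, $\Lambda$, $1/\rho$, $1/(1-M\rho)$ and $1/\nu$.
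\end{theorem}
\begin{proof}
Call a $T$-periodic trajectory \emph{slotted} if it senses only $i_k$ in slot $k$. It yields an exact realization if and only if every slot has exposure at least $\rho T$. Indeed, in that case $R_i(t)=\max_{t'\le t}\int_{t'}^t(\rho-p_i)$ is a periodic solution of~\eqref{eq:dynamics} with a zero.

We have $T^*\ge2(1-\delta)\ge\rho$. Also $T^*=O(M\Lambda/(1-M\rho))$, since the agent can go from center to center, walk around the other disks, and wait $\rho T$ at each center.

\emph{Creating a surplus.} Let $T\ge(1+2\nu)T^*$. Slow down an exact realization of period at most $T/(1+\nu)$ uniformly to period $T$. Its exposures are at least $\rho T$. In every disk apply the radial map $r\mapsto r-\nu r(1-r)/2$. This map has Lipschitz constant $1+\nu/2$, so the speed limit still holds. It raises the sensing rate by at least $\nu r^2(1-r)/2$. Every visit runs through all radii between $1$ and $\delta$, and $\delta^2\ge\frac12$. Hence all exposures become at least $\rho T+\gamma$, where $\gamma=\nu\rho^2/32$.

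\emph{Discretizing.} Let $h$ be a small constant multiple of $\gamma/(T+M)$. A \emph{$k$-chain} is a sequence of points of the grid $h^2\mathbb{Z}^2$ with three properties: its steps have length at most $h+2h^2$; its points have distance at least $1-h$ from all targets other than $i_k$; and its two endpoints have distance at least $1-h$ from all targets. Its \emph{value} is $h$ times the sum of $p_{i_k}$ over its points.

Sample each slot of the trajectory above at time step $h$ and round to the grid. Since $p_i$ is $2$-Lipschitz, this gives a closed concatenation of a $1$-chain, \dots, an $M$-chain, with at most $T/h+M$ steps in total and all values at least $\rho T+\gamma/2$.

For any trial value $T$, dynamic programming finds such a concatenation if one exists. Only polynomially many grid points are within reach of the targets. For each $k$, each pair of endpoints and each number of steps, we compute the largest value of a $k$-chain. Among the chains of sufficient value we then find a closed concatenation with the fewest steps.

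\emph{Recovering a cycle.} Given such a concatenation, traverse each step linearly in time $h$. During chain $k$ the curve penetrates disks other than that of $i_k$ by at most $2h$. Project these parts radially onto the respective circles, which creates no new encounter because the disks are disjoint. Close the gaps at the junctions by radial segments of length at most $h$, and slow down by a factor $1+O(h)$. The result is a slotted trajectory with period at most $T+\gamma/4$ and exposures at least $\rho T+\gamma/4$. It is therefore an exact realization.

Try $T=\rho(1+\nu)^l$ for $l=0,1,\dots$ until the first success. The resulting period is at most $(1+\nu)^2(1+2\nu)T^*$. Rescaling $\nu$ completes the proof.
\end{proof}

\section{Optimizing the Entrance and Departure Angles}\label{sec:angles}

The bilevel problem of~\cite{hall} does not require the switching segments to avoid other disks. We show that dropping this requirement does not make the task easier. A small change of the angles can let a segment graze other disks, which saves waiting time there. Choosing the segments to move is a covering problem.

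\textbf{The instance.} We reduce from Vertex Cover, which is NP-hard~\cite{garey}. Take a graph with vertices $1,\dots,n$ and $m\ge1$ edges, and put
\[
M=3n+4m,\qquad\xi=\frac1{100n},\qquad h=\frac{\xi^3}{100M},\qquad g=2h^2,\qquad\Gamma=\frac n{\xi h},\qquad\Lambda=200n^2\Gamma .
\]
The \emph{leg} of vertex $v$ is the part of the line $y=vx/\Gamma-v^2$ with $|x|\le\Lambda$. The legs of $u$ and $v$ meet at $(\Gamma(u+v),uv)$, and no third leg passes through this point. For each edge $uv$ we call it an \emph{edge point}, and we take the vertical segment of length $\frac23$ centered at it.

Join these $n+m$ segments cyclically, with one new point between consecutive segments. Choose the new points one at a time among the integer points of $[1,10M^2]^2$, avoiding all lines through two earlier points. This is possible because there are fewer than $M^2$ such lines. We obtain a closed polygon in $[-\Lambda,\Lambda]^2$ with $M$ vertices, counting the edge points. No vertex lies on a side to which it is not incident, except that each edge point lies on two legs.

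Scale the polygon by an integer $S$, a sufficiently large polynomial in $M$, and then raise each edge point by $1+(1+\xi)h$. Place the targets at the vertices and list them in the order of the polygon. Let $L\le3M\Lambda S$ be its length, and put $d=2\Lambda S$. The following properties hold.
\begin{itemize}
\item[(a)] Every leg has length in $[d,(1+\xi)d]$. The targets of its edges lie above it, at a distance in $[1+h,\,1+(1+\xi)h]$. Their disks project onto the leg within a fraction $\frac23\xi$ of its midpoint.
\item[(b)] Every side is longer than $100M$. A detour from a side to the disk of a target not incident to it adds more than $100M$ to its length, except for the detours from a leg to the targets of its edges.
\end{itemize}
Property (b) holds because, before scaling, all these detours are at least $M^{-O(1)}$. Finally, choose an integer $1/\rho$ such that
\begin{equation}\label{eq:load}
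\tfrac43+g\le\rho T\le\tfrac43+2g\qquad\text{whenever }|T-L|\le2M .
\end{equation}
This is possible for large $S$. The instances are polynomially bounded.

We measure periods by
\[
G(T)=T-L-(M-m)\bigl(\rho T-\tfrac43\bigr),
\]
an affine function with slope in $[\frac12,1]$. We treat two classes at once, with $\chi=h^2$ for angle cycles and $\chi=2h^2/d$ for weak realizations. In both cases $g\ge2\chi$.

Consider a cycle of either class with $T\le L+M$. Each difference $t_k-t_{k-1}$ is at least $d_k-2$. Hence $T\ge L-2M$, and each difference is at most $d_k+3M$. By (b), between $t_{k-1}$ and $t_k$ the agent senses only $i_{k-1}$, $i_k$ and, if the side is a leg, the targets of its edges.

In this interval let $b_{k-1}$ be the last time in the closed disk of $i_{k-1}$, and $a_k$ the first time in the closed disk of $i_k$. These times occur in this order, and any sensing of an edge target from a leg takes place between them, since otherwise the bound $d_k+3M$ would be violated. If side $k$ is the leg of $v$, define its \emph{delay} as
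\[
\Delta_v=a_k-b_{k-1}-(d_k-2)\ge0 .
\]
Let $V$ be the set of vertices whose leg senses an edge target. Let $m'$ be the number of edge targets that are sensed from no leg. The graph then has a vertex cover of size at most $|V|+m'$.

\begin{lemma}\label{lem:lower}
We have $G(T)\ge m'g+\sum_v\Delta_v$, and $\Delta_v\ge(1-2\xi)\chi$ for $v\in V$.
\end{lemma}
\begin{proof}
Apart from the edge targets sensed from a leg, every target receives all its exposure during $[a_k,b_k]$. By Lemma~\ref{lem:exposure} and~\eqref{eq:load}, $b_k-a_k\ge2+(\rho T-\frac43)$. For an edge target sensed from a leg we use instead $a_{k+1}-b_{k-1}\ge d_k+d_{k+1}-2$, which holds because it is collinear with its neighbors. Adding these bounds and the travel times between the disks proves the first claim.

Let $v\in V$ have side $k$. By (a), the agent reaches a point at distance at least $h$ from the line of this leg. For a weak realization, reflection gives
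\[
\Delta_v\ge\sqrt{d_k^2+4h^2}-d_k\ge(1-2\xi)\,2h^2/d .
\]
In an angle cycle the arrival uncertainties are at most $\rho T\le2$, so each local solution lasts less than $5$ time units. The motion during $[b_{k-1},a_k]$ is therefore part of the switching segment. Let $y_1,y_2$ be the signed distances of its ends from the line of the leg. Then
\[
\Delta_v\ge2-\sqrt{1-y_1^2}-\sqrt{1-y_2^2}\ge\tfrac12(y_1^2+y_2^2).
\]
By (a), $(1-f)y_1+fy_2\ge h$ for some $f$ with $|f-\frac12|\le\xi$. The Cauchy--Schwarz inequality gives $\Delta_v\ge h^2/(1+4\xi^2)$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every vertex cover $V$ and each of the two classes, there is a cycle with $G(T)\le(1+7\xi)\chi|V|$. Its legs sense edge targets exactly for the nonisolated vertices in $V$, and $\Delta_v=0$ for $v\notin V$.
\end{lemma}
\begin{proof}
The agent follows the polygon, except on the legs of $V$. Put $h'=(1+2\xi)h$.

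For an angle cycle, place the departure and entrance points of such a leg at height $h'$ above it, on the sides of the disks that face each other, and connect them radially to the centers. This adds
\[
\bigl(\delta-\sqrt{\delta^2-h'^2}\bigr)+\bigl(1-\sqrt{1-h'^2}\bigr)\le(1+5\xi)h^2
\]
to the length. For a weak realization, go straight from the first center to height $h'$ at fraction $\frac12-\xi$ of the leg. Stay at this height until fraction $\frac12+\xi$, and then go straight to the second center. This adds at most $2h'^2/((1-2\xi)d)\le(1+7\xi)\chi$.

The agent crosses each edge target along a diameter without stopping. At the center of every other target it waits until the exposure of that target totals $\rho T$. This wait is $\rho T-\frac43$. The only exception is a correction of $O(\rho^2)$ at a shifted departure point of an angle cycle, from which the agent takes time $O(\rho)$ to leave the disk while $p\le\rho$. The period thus solves a linear equation, which states that $G(T)$ is the added length plus these corrections. For large $S$ its solution satisfies the claimed bound and $|T-L|\le M$. By~\eqref{eq:load} the waits are nonnegative. So these radial visits drain their targets on reaching the departure point and solve their local problems.

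It remains to check the edge targets. Start one at zero uncertainty at its departure point. It is next sensed from a leg of $V$, which passes within $1-\xi h$ of it. This chord has exposure at least $(\xi h)^{3/2}\ge2g$. The encounter comes at least $\Lambda S$ time units later, when the uncertainty is at least $1/(4M)\ge2g$. An encounter removes either its whole exposure or at least the uncertainty present at its start, so it removes at least $2g$. The diametral crossing, with exposure $\frac43\ge\rho T-2g$, then brings the uncertainty back to zero at the departure point.
\end{proof}

\begin{theorem}\label{thm:angles}
There is a constant $c$ for which it is NP-hard to approximate the least period of an angle cycle within a factor $1+M^{-c}$. The same is true for weak realizations. Both statements hold for polynomially bounded instances with identical targets, each listed once, in which the polygon through the centers meets no disk out of turn.
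\end{theorem}
\begin{proof}
Let $k_0\le n$. If there is a vertex cover of size at most $k_0$, Lemma~\ref{lem:upper} gives a cycle with $G(T)\le(1+7\xi)\chi k_0$. Otherwise Lemma~\ref{lem:lower} and $g\ge2\chi$ give
\[
G(T)\ge(1-2\xi)\chi(|V|+m')\ge(1-2\xi)\chi(k_0+1)
\]
for all cycles with $T\le L+M$, and longer cycles satisfy the last bound as well. The two thresholds for $T$ differ by at least $\chi/2$. Both $1/\chi$ and $L$ are polynomial in $M$, and the thresholds can be computed to the required accuracy in polynomial time.
\end{proof}

The last condition in the theorem says that the initialization proposed in~\cite{hall} is free of unplanned encounters. The construction also disproves the convexity conjecture without any complexity assumption.

\begin{corollary}\label{cor:components}
For every multiple $M$ of $10$ there are $M$ identical targets, a sequence listing each once, and a number $T_0$ with the following property. The set of vectors $(\varphi,\psi)$ that belong to angle cycles of period at most $T_0$ has at least $2^{M/10}$ connected components. Hence no homeomorphic change of the variables makes the steady-state cycle time convex, or even quasiconvex.
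\end{corollary}
\begin{proof}
Apply the construction to a graph of $m$ disjoint edges, so that $n=2m$ and $M=10m$. Define $T_0$ by $G(T_0)=(1+7\xi)\chi m$. Every angle cycle with $T\le T_0$ has $|V|+m'\ge m$. By Lemma~\ref{lem:lower},
\[
\Delta_v\ge0.9\chi\quad(v\in V),\qquad\qquad\sum_{v\notin V}\Delta_v\le9\xi\chi m\le0.1\chi .
\]
Each $\Delta_v$ is determined by the part of a switching segment between two disks, and so it is a continuous function of the angles. Therefore $V$ is constant on every component of the set. By Lemma~\ref{lem:upper}, each of the $2^m$ minimum vertex covers occurs as $V$. Finally, the sublevel sets of a quasiconvex function are connected.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Fixing the visiting sequence does not remove the combinatorial difficulty from minimum-period monitoring, even for identical targets with disjoint disks. When encounters out of turn are forbidden, strong NP-hardness begins at exactly two visits per target. When they count, it begins at one. Unless $\mathrm{P}=\mathrm{NP}$, no refinement of the bilevel scheme can therefore reach every accuracy $1+\nu$ in time polynomial in the instance size and $1/\nu$ on all instances.

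The scope of these results has three limits. First, both reductions place a third disk near the path between consecutive targets, and their sequences are far from shortest tours. They say nothing about instances without such encounters, or about a model that permits the encounters but ignores their effect on the uncertainty. Second, our gaps are inverse polynomial, and we have not determined whether every fixed accuracy can be reached in polynomial time. Third, we do not address the smoothness conjecture of~\cite{hall}. It would be interesting to know whether the hardness persists when the sequence is itself a shortest tour of the targets.

\end{document}
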